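# THE EXACT INTEGRABILITY OF LAGRANGE MULTIPLIERS FOR A MATHEMATICAL PROGRAMMING PROBLEM WITH POINTWISE SET AND CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nagahisa showed that an $L^2$ estimate for the linearised constraints places the multiplier of a pointwise inequality constraint in $L^2$. We determine how far this conclusion can be improved when the linearised constraint operator is bounded in $L^1$ and $L^\infty$, the set constraint is pointwise, and the remaining terms of the Lagrangian have a bounded gradient. The answer depends on a single condition number $\kappa$. The multiplier is bounded if $\kappa<\sqrt2$. Its decreasing rearrangement grows at most like $\log(1/\tau)/\log\log(1/\tau)$ if $\kappa=\sqrt2$, and at most like $\tau^{-1/p(\kappa)}$ if $\kappa>\sqrt2$, where $p(\kappa)>2$ is explicit. Linear programs on $[0,1]$ attain both rates. The results are proved for every base exponent $1<r<\infty$. They also give the best condition number in Šneĭberg's extrapolation theorem for real operators bounded in $L^1$ and $L^\infty$.

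## 1. Introduction and notations

Multiplier rules for the problem

$$\text{minimise}\{f(x);\ x\in X,\ g(x)\in Y,\ h(x)\in Z\}\tag{P}$$

are hardest to obtain when the cone $Z$ has no interior. Zowe and Kurcyusz [13] deal with this by completeness and a regularity condition. Nagahisa [5] uses two norms instead. The cone has an interior in the stronger norm, and an estimate in the weaker norm makes the multiplier continuous for that norm. In his application the multiplier is thus an $L^2$ function rather than a measure.

The constant in the estimate plays no part in his conclusion. We show that, for a natural class of constraints, it decides how much better than $L^2$ the multiplier must be.

Let $S$ and $T$ be compact metric spaces carrying finite Borel measures of full support. We write $|U|$ for the measure of a set, $\|\cdot\|_p$ for the $L^p$ norm, $\langle\cdot,\cdot\rangle$ for the integral of a product, and $p'$ for the exponent conjugate to $p$. The decreasing rearrangement of $|\psi|$ is $\psi^\downarrow$. All functions are real. We fix $1<r<\infty$ and put $q=r'$.

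Let $\mathfrak X$ and $\mathfrak Z$ be the spaces of continuous functions on $S$ and $T$. Their weaker norm is $\|\cdot\|_r$ and their stronger norm is $\|\cdot\|_\infty$. In (P), $X\subset\mathfrak X$, $Z=\{z\in\mathfrak Z;\ z\le0\}$, and $Y$ is a convex cone with interior in a normed space $\mathfrak Y$. The maps $f,g,h$ send $\mathfrak X$ into $\mathbb R,\mathfrak Y,\mathfrak Z$.

DEFINITION (Nagahisa). A feasible point $\hat x$ is *non-singular*, with constant $\beta>0$, if the following hold.

(i) The maps $f,g,h$ have linear Hadamard derivatives $F,G,H$ at $\hat x$ for the uniform norms of $\mathfrak X$ and $\mathfrak Z$, and $F,G$ are continuous for $\|\cdot\|_r$.

(ii) A convex set $Q\ni0$ is given in the contingent cone to $X$ at $\hat x$, taken in the uniform norm.

(iii) Let $C$ and $W$ be the uniform closures of the cones generated by $Q$ and $Z-h(\hat x)$. For every $z$ in a uniformly dense subset of $\mathfrak Z$, some $x\in C$ satisfies

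$$Hx-z\in W,\qquad \|x\|_r\le\beta\|z\|_r.\tag{1}$$

In this setting Theorem 1 of [5] reads as follows. At a non-singular optimal solution there are $\eta\ge0$, a functional $y^*$ in the polar cone of $Y$, and $\psi\in L^q(T)$ such that

$$(\eta,y^*)\ne0,\qquad y^*(g(\hat x))=0,\qquad \psi\ge0,\qquad \psi\,h(\hat x)=0\ \text{a.e.},\tag{2}$$

$$\langle\varphi,x\rangle+\langle\psi,Hx\rangle\ge0\quad\text{for all }x\in Q.\tag{3}$$

Here $\varphi\in L^q(S)$ is the density of $\eta F+y^*\circ G$. It is bounded, for instance, if $f$ and finitely many scalar constraints $g$ have bounded gradients.

ASSUMPTION.

(A1) There are $M_1,M_\infty>0$ with $\|Hx\|_1\le M_1\|x\|_1$ and $\|Hx\|_\infty\le M_\infty\|x\|_\infty$ for all $x\in\mathfrak X$.

(A2) There are closed sets $S_+,S_-\subset S$, possibly empty, with $C=\{x\in\mathfrak X;\ x\ge0\text{ on }S_+,\ x\le0\text{ on }S_-\}$.

Condition (A1) admits multiplications, integral operators satisfying Schur's test, and bi-Lipschitz deviations of the argument on an interval. Condition (A2) holds with $Q=X-\hat x$ if $X=\mathfrak X$ or if $X$ is defined by continuous pointwise bounds. Section 4 shows that no gain in integrability is possible if either condition is omitted.

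Define the *condition number*

$$\kappa=\beta M_1^{1/r}M_\infty^{1/q},$$

and, for $q<p\le\infty$,

$$K(p)=\inf_{0<\rho<1}k(p,\rho),\qquad k(p,\rho)=\frac{(1+\rho^{-1/p})^{1/r}(1+\rho^{1/p'})^{1/q}}{1-\rho^{1/q-1/p}}.\tag{4}$$

By Lemma 1 below, $K$ decreases continuously and strictly from $+\infty$ to $K(\infty)=2^{1/r}$. For $\kappa>2^{1/r}$, let $p(\kappa)$ be the solution of $K(p)=\kappa$.

**THEOREM 1.** *Let $\hat x$ be a non-singular optimal solution of* (P) *satisfying the Assumption, and let $(\eta,y^*,\psi)$ be any multipliers satisfying* (2) *and* (3)*. If $q<p\le\infty$, $\kappa<K(p)$ and $\varphi\in L^p(S)$, then*

$$M_1^{1/p'}M_\infty^{1/p}\|\psi\|_p\le\frac{2\kappa}{1-\kappa/K(p)}\|\varphi\|_p.\tag{5}$$

*If $\varphi\in L^\infty(S)$, the following hold for all small $\tau>0$, with $c_1$ independent of $\tau$:*

$$M_1\|\psi\|_\infty\le\frac{\kappa^r}{2-\kappa^r}\|\varphi\|_\infty\qquad\text{if }\kappa<2^{1/r},\tag{6}$$

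$$\psi^\downarrow(\tau)\le c_1\frac{\log(1/\tau)}{\log\log(1/\tau)}\qquad\text{if }\kappa=2^{1/r},\tag{7}$$

$$\psi^\downarrow(\tau)\le c_1\tau^{-1/p(\kappa)}\qquad\text{if }\kappa>2^{1/r}.\tag{8}$$

The matching lower bounds come from problems of the form

$$\text{minimise}\Big\{\int_0^1x\,dt;\ x\text{ continuous on }[0,1],\ Hx\le0\Big\}.\tag{LP}$$

This is (P) with Lebesgue measure on $S=T=[0,1]$, $X=Q=\mathfrak X$, $h=H$, $Y=(-\infty,0]$ and $g\equiv-1$. Then (2) forces $y^*=0$, so we may take $\eta=1$ and $\varphi=1$.

**THEOREM 2.** *For every $\kappa\ge2^{1/r}$ there is a problem* (LP) *with the following properties. Its optimal solution $\hat x=0$ is non-singular and satisfies the Assumption with condition number $\kappa$. Its multiplier $\psi$ is unique. The reverse of* (7) *or* (8)*, respectively, holds for small $\tau$ with a positive constant.*

*For $1<\kappa<2^{1/r}$, the constant in* (6) *cannot be reduced, even for problems* (LP).

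Thus, under the Assumption and for bounded $\varphi$, the condition number guarantees $\psi\in L^p$ **if and only if** $\kappa<K(p)$. In Nagahisa's case $r=2$ we have

$$1-\frac2{p(\kappa)}=\inf_{t>0}\frac1t\operatorname{arsinh}\frac{\cosh t}{\sqrt{\kappa^2-1}}\qquad(\kappa>\sqrt2).\tag{9}$$

For example, $\kappa<3$ guarantees an $L^4$ multiplier and $\kappa=3$ does not.

Regular multipliers for mixed control-state constraints have been obtained by Tröltzsch [12], Rösch and Tröltzsch [9], and Casas and Tröltzsch [2]. These works use the special form of the constraint, which is a pointwise term plus an order-preserving or smoothing operator. No such form is assumed here.

For invertible linear operators, without cones, the existence of some gain in the exponent is due to Šneĭberg [10]. Krugljak and Milman [4] give quantitative versions and relate them to commutator estimates. For $r=2$, the usual argument by the Schwarz lemma requires $\kappa<\cot(\frac\pi4(1-\frac2p))$. This bound is $1+\sqrt2$ at $p=4$ and tends to $1$ as $p\to\infty$, whereas the exact values are $3$ and $\sqrt2$. That invertibility can depend on $p$ is classical for dilation-invariant operators [1]. Tessera [11] showed it for matrices satisfying Schur's test.

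For convolution with a measure on an abelian group, the threshold $\sqrt2$ and the bound $\kappa^2/(2-\kappa^2)$ appear in Nikolski [6]. Ohrysko [7] recently proved that the true threshold there is $2$. Our results extend Nikolski's bound to all operators satisfying (A1), with cone constraints, and show that it is exact in this larger class. I have not found the function $K$ or the endpoint laws (7) and (8) in the literature.

The idea of comparing a linear operator with power maps comes from the commutator estimates of Rochberg and Weiss [8] and of Iwaniec and Sbordone [3]. The new step is a scalar inequality whose best constant is $1/K(p)$.

Section 2 proves this inequality and derives an integrability theorem from it. Section 3 deduces Theorem 1. Section 4 contains the examples and the consequence for linear operators.

## 2. Preliminary results and an integrability theorem

For a given $p>q$ we write

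$$d=\frac1q-\frac1p=\frac1{p'}-\frac1r=\frac1{qp'}-\frac1{rp}.$$

**LEMMA 1.** *For $q<p<\infty$ the infimum in* (4) *is attained. The function $K$ is continuous and strictly decreasing on $(q,\infty]$, with $K(q+)=\infty$ and $K(\infty)=2^{1/r}$. With $c_0=\min\{1,q/(4r)\}$,*

$$K(p)\ge2^{1/r}\Big(1+c_0\frac{\log p}p\Big)\qquad(q<p<\infty).\tag{10}$$

*If $r=2$, then* (9) *holds and $K(4)=3$.*

PROOF. Since $1+\rho^{-1/p}\ge2\rho^{-1/(2p)}$ and $d\le1/q$,

$$k(p,\rho)\ge2^{1/r}\,\rho^{-1/(2pr)}\,(1-\rho^{1/q})^{-1}.\tag{11}$$

Hence $k\to\infty$ as $\rho\to0$ or $\rho\to1$, locally uniformly in $p\in(q,\infty)$. So the infimum is attained, and $K$ is continuous on $(q,\infty)$.

If $\rho\le p^{-q/2}$, the second factor in (11) is at least $1+q\log p/(4rp)$. Otherwise the third factor is at least $1+p^{-1/2}\ge1+\log p/p$. This proves (10).

The number $k(\infty,\rho)$ exceeds $2^{1/r}$ and tends to $2^{1/r}$ as $\rho\to0$. Thus $K(\infty)=2^{1/r}$. Also $\limsup_{p\to\infty}K(p)\le k(\infty,\rho)$ for every $\rho$, so $K$ is continuous at $\infty$. With $u=\log(1/\rho)$ we have $k\ge e^{u/(pr)}/(ud)\ge1/(prd)$, which gives $K(q+)=\infty$.

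Putting $\rho=e^{-2t}$ gives

$$k=\frac{\cosh^{1/r}(t/p)\,\cosh^{1/q}(t/p')}{\sinh(td)}.$$

The derivative of $\log k$ with respect to $1/p$ is

$$t\Big[\frac1r\tanh\frac tp-\frac1q\tanh\frac t{p'}+\coth(td)\Big]>0.$$

As the infimum is attained, $K$ is strictly decreasing.

Finally let $r=2$ and $\delta=1-2/p$. Replace $t$ by $2t$ and use $\cosh(t-\delta t)\cosh(t+\delta t)=\cosh^2t+\sinh^2\delta t$. We obtain

$$K(p)^2=1+\inf_{t>0}\frac{\cosh^2t}{\sinh^2\delta t}.$$

So $\kappa\le K(p)$ exactly when $\sqrt{\kappa^2-1}\,\sinh\delta t\le\cosh t$ for all $t>0$, which gives (9). For $\delta=1/2$ the quotient is $(\sigma^{-1}+2\sigma)^2$ with $\sigma=\sinh(t/2)$, and its minimum is $8$. ∎

**LEMMA 2.** *Let $q<p<\infty$ and $\gamma=1/K(p)$. There is $c\in(0,2)$ such that*

$$\big|a^{1/q}b^{1/r}-c\,a^{1/p}b^{1/p'}\big|\le\gamma\Big(\frac aq+\frac br\Big)\qquad\text{for all }a,b\ge0.$$

PROOF. By homogeneity and continuity we may assume $b=1$ and $a>0$. Put $\omega(a)=a^{1/p'}/q+a^{-1/p}/r$. The assertion is that $c$ lies in every closed interval $J_a$ with centre $a^d$ and radius $\gamma\omega(a)$.

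For $0<\rho<1$, the weighted arithmetic-geometric mean inequality gives

$$\begin{aligned}\omega(a)+\omega(\rho a)&=\tfrac1q\,a^{1/p'}(1+\rho^{1/p'})+\tfrac1r\,a^{-1/p}(1+\rho^{-1/p})\\&\ge a^d(1+\rho^{1/p'})^{1/q}(1+\rho^{-1/p})^{1/r}\\&=k(p,\rho)\big(a^d-(\rho a)^d\big).\end{aligned}$$

Since $\gamma k(p,\rho)\ge1$, the intervals $J_a$ and $J_{\rho a}$ meet. Compact intervals that meet pairwise have a common point $c$. From $c\in J_1$ we get $|c-1|\le\gamma<1$. ∎

For the rest of this section, $H:L^1(S)\to L^1(T)$ is linear and has norm at most $1$ both in $L^1$ and in $L^\infty$. By interpolation and duality, $H$ and its adjoint $H^*$ are contractions in every $L^s$, $1\le s\le\infty$.

**LEMMA 3.** *Let $u_1,u_2\in L^q(T)$ and $x_1,x_2\in L^r(S)$. Let $A\in L^1(T)$ and $B\in L^1(S)$ be non-negative, and suppose that*

$$|u_1(t)x_1(s)-u_2(t)x_2(s)|\le A(t)+B(s)\quad\text{for almost all }(t,s).$$

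*Then $|\langle u_1,Hx_1\rangle-\langle u_2,Hx_2\rangle|\le\int A+\int B$.*

PROOF. Take finite partitions $\{U_i\}$ of $T$ and $\{V_j\}$ of $S$ into sets of positive measure. Replace all six functions by their averages on the cells. Averaging over $U_i\times V_j$ shows that the hypothesis is preserved.

Put $h_{ij}=\langle1_{U_i},H1_{V_j}\rangle$. The $L^\infty$ bound gives $\sum_j|h_{ij}|\le|U_i|$, and the $L^1$ bound gives $\sum_i|h_{ij}|\le|V_j|$. For the averaged functions, the left side of the conclusion is therefore at most

$$\sum_{i,j}|h_{ij}|(A_i+B_j)\le\int A+\int B,$$

where $A_i$ and $B_j$ are the cell averages. Now choose partitions along which the averages of $u_1,u_2$ converge to these functions in $L^q$, and those of $x_1,x_2$ in $L^r$. ∎

Let $\widetilde C$ be the cone of all $x\in L^r(S)$ with $x\ge0$ a.e. on $S_+$ and $x\le0$ a.e. on $S_-$. For a function $u$ on $S$, put $\pi u(s)=u(s)$ if this value obeys the sign conditions at $s$, and $\pi u(s)=0$ otherwise. Then

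$$|\pi u|\le|u|,\qquad u\,\pi u=(\pi u)^2,\qquad ux\le(\pi u)x\quad(x\in\widetilde C).$$

**THEOREM 3.** *Let $\kappa>0$, $\varphi\in L^q(S)$ and $\psi\in L^q(T)$, where $\psi$ may change sign. Suppose that*

$$\langle\varphi,x\rangle+\langle\psi,Hx\rangle\ge0\quad\text{for all }x\in\widetilde C,\tag{12}$$

$$\|\nu\|_q\le\kappa\|\pi(-H^*\nu)\|_q\quad\text{whenever }\nu=w\psi,\ 0\le w\in L^\infty(T).\tag{13}$$

*Then* (5)–(8) *hold with $M_1=M_\infty=1$, under the conditions on $p$, $\kappa$ and $\varphi$ stated in Theorem 1.*

PROOF. We may assume $\psi\ne0$.

*Step 1: the basic inequality.* Fix $q<p<\infty$, and take $\gamma$ and $c$ from Lemma 2. For $\ell>0$ put

$$N=\ell^p,\qquad\nu=\psi\min\{|\psi|,\ell\}^{p/q-1},\qquad a=|\nu|^q,\qquad E=\int a.$$

Then $0<E<\infty$. Considering the cases $|\psi|\le\ell$ and $|\psi|>\ell$ separately gives

$$\psi=\nu\min\{a,N\}^{-d}\quad\text{where }\psi\ne0.\tag{14}$$

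Let $v=\pi(-H^*\nu)$, which is non-zero by (13). Define

$$x=\Big(\frac{\|\nu\|_q}{\|v\|_q}\Big)^{q-1}|v|^{q-1}\operatorname{sgn}v,\qquad b=|x|^r,\qquad y=x\min\{c^{1/d}b,N\}^d.$$

Both $x$ and $y$ belong to $\widetilde C$. From the definitions and (13),

$$\int b=E,\qquad b\le\kappa^q|v|^q,\qquad|y|\le c\,b^{1/p'},\tag{15}$$

$$-\langle\nu,Hx\rangle=\|\nu\|_q^{q-1}\|v\|_q\ge E/\kappa.\tag{16}$$

We now estimate $\Delta=|\nu(t)x(s)-\psi(t)y(s)|$, writing $a=a(t)$ and $b=b(s)$. If $\psi(t)=0$, then $\Delta=0$. Otherwise (14) gives

$$\Delta=a^{1/q}b^{1/r}|1-R^d|,\qquad R=\frac{\min\{c^{1/d}b,N\}}{\min\{a,N\}}.$$

The number $R$ lies between $1$ and $c^{1/d}b/a$. Hence, by Lemma 2,

$$\Delta\le a^{1/q}b^{1/r}\big|1-c(b/a)^d\big|\le\gamma\Big(\frac aq+\frac br\Big).$$

There is a better bound where $a$ is large. Put

$$\Lambda=\max\{1,\ c^{-1/d}(2q/\gamma)^r\},\qquad D=\{t;\ a(t)\ge\Lambda N\},$$

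and let $t\in D$. If $c^{1/d}b\ge N$, then $R=1$ and $\Delta=0$. Otherwise $R<1$ and $b\le a/(\Lambda c^{1/d})$, so

$$\Delta\le a^{1/q}b^{1/r}\le a(\Lambda c^{1/d})^{-1/r}\le\frac{\gamma a}{2q}.$$

We may therefore apply Lemma 3 with $A=\frac\gamma q\,a\,(1-\frac12 1_D)$ and $B=\frac\gamma r\,b$. It yields

$$-\langle\nu,Hx\rangle\le-\langle\psi,Hy\rangle+\gamma E-\frac\gamma{2q}\int_Da.$$

By (12), $-\langle\psi,Hy\rangle\le\langle\varphi,y\rangle$. Together with (15) and (16), this gives

$$\Big(\frac1\kappa-\frac1{K(p)}\Big)E+\frac\gamma{2q}\int_Da\le2\int|\varphi|\,b^{1/p'}.\tag{17}$$

*Step 2: proof of* (5). Let $p<\infty$ and $\kappa<K(p)$. By Hölder's inequality the right side of (17) is at most $2\|\varphi\|_pE^{1/p'}$. Hence

$$E^{1/p}\le\frac{2\kappa\|\varphi\|_p}{1-\kappa/K(p)}.$$

As $\ell\to\infty$, the function $a$ increases to $|\psi|^p$, and (5) follows. If $\kappa<K(\infty)$, then (5) holds for every finite $p>q$, and we let $p\to\infty$.

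From now on $\varphi$ is bounded.

*Step 3: proof of* (8). Let $p=p(\kappa)$, so that the first term of (17) vanishes. Choose $\sigma$ with $\max\{1,q/p'\}<\sigma<q$. By Step 2 and Lemma 1, $\psi$ belongs to every Lebesgue space of exponent less than $p$. In particular $\psi\in L^{\sigma p/q}$. Thus

$$\|v\|_\sigma\le\|\nu\|_\sigma\le\big\||\psi|^{p/q}\big\|_\sigma<\infty.$$

By (15), $b^{1/p'}\le\kappa^{q/p'}(1+|v|^\sigma)$. So the right side of (17) is bounded independently of $\ell$.

Now $D=\{|\psi|\ge\Lambda^{1/q}\ell\}$, and $a\ge\ell^p$ on $D$. It follows that

$$\sup_{\ell>0}\ \ell^p\,\big|\{|\psi|\ge\Lambda^{1/q}\ell\}\big|<\infty.$$

Since $\Lambda$ does not depend on $\ell$, this is (8).

*Step 4: proof of* (7). Let $\kappa=2^{1/r}$. By (10),

$$1-\frac\kappa{K(p)}\ge\frac{c_0\log p}{2p}.$$

Hence (5) gives $\|\psi\|_p\le c_2\,p/\log p$ for all large $p$, with $c_2$ independent of $p$. Insert this in $\psi^\downarrow(\tau)\le\tau^{-1/p}\|\psi\|_p$ and take $p=\log(1/\tau)$.

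*Step 5: proof of* (6). Let $\kappa<2^{1/r}$. By Step 2, $m=\|\psi\|_\infty$ is finite. For $0<\varepsilon<m$ put

$$U=\{|\psi|>m-\varepsilon\},\qquad\nu=1_U\operatorname{sgn}\psi,\qquad v=\pi(-H^*\nu).$$

Then $|U|>0$, $\|v\|_1\le|U|$, and (13) applies to $\nu$. Therefore

$$|U|\le\kappa^q\|v\|_q^q\le\kappa^q\|v\|_\infty^{q-1}|U|,$$

so $\|v\|_\infty\ge\kappa^{-r}$.

Also $\|\psi-2m\nu\|_\infty\le m+\varepsilon$. For $x\in\widetilde C$, (12) then gives

$$2m\langle-H^*\nu,x\rangle=-\langle\psi,Hx\rangle+\langle\psi-2m\nu,Hx\rangle\le(\|\varphi\|_\infty+m+\varepsilon)\|x\|_1.$$

Take $x=\operatorname{sgn}v$ on a set of positive measure where $|v|$ is close to $\|v\|_\infty$, and $x=0$ elsewhere. We obtain $2m\kappa^{-r}\le\|\varphi\|_\infty+m+\varepsilon$. Letting $\varepsilon\to0$ proves (6). ∎

## 3. Proof of Theorem 1

We first normalise. Replace $H$ by $H/M_\infty$ and multiply the measure on $S$ by $M_1/M_\infty$. Replace $\psi$ by $M_\infty\psi$ and $\varphi$ by $(M_\infty/M_1)\varphi$. Then (3) is unchanged, (A1) holds with both constants equal to $1$, and (1) holds with $\kappa$ in place of $\beta$. Undoing these substitutions produces the factors $M_1$ and $M_\infty$ in (5) and (6). So we assume $M_1=M_\infty=1$ and $\beta=\kappa$.

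The operator $H$ extends to a contraction of $L^1(S)$ into $L^1(T)$. Every bounded measurable function is an $L^1$ limit of continuous functions with the same bound. Hence the extension is also a contraction in $L^\infty$.

**LEMMA 4.** *The functions $\varphi$ and $\psi$ satisfy* (12) *and* (13).

PROOF. Let $x\in\widetilde C$. Its positive part vanishes a.e. on $S_-$, so it is an $L^r$ limit of non-negative continuous functions vanishing on $S_-$. Likewise its negative part is an $L^r$ limit of non-negative continuous functions vanishing on $S_+$. By (A2), $C$ is therefore dense in $\widetilde C$. The left side of (3) is linear and $L^r$-continuous in $x$. So (3) extends from $Q$ to $C$ and then to $\widetilde C$, which is (12).

Let $\nu=w\psi$ with $0\le w\in L^\infty$. By (2), $\nu\ge0$ and $\nu$ vanishes a.e. outside $\{h(\hat x)=0\}$. Every element of $W$ is non-positive on that set. For $z$ and $x$ as in (1), we thus have $\langle\nu,Hx-z\rangle\le0$. Consequently

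$$-\langle\nu,z\rangle\le\langle-H^*\nu,x\rangle\le\langle\pi(-H^*\nu),x\rangle\le\kappa\|\pi(-H^*\nu)\|_q\|z\|_r.$$

These functions $z$ are dense in $L^r(T)$, and (13) follows. ∎

**PROOF OF THEOREM 1.** By Lemma 4, Theorem 3 applies to the normalised problem and gives (5)–(8). ∎

## 4. Examples and concluding remarks

We use the following observation. Suppose that $H$ is a bounded bijection of $\mathfrak X$ onto $\mathfrak Z$ for the uniform norms, that $-H^{-1}$ preserves non-negativity, and that $\|x\|_r\le\beta\|Hx\|_r$. Then every feasible function of (LP) is non-negative, so $\hat x=0$ is the unique optimal solution. It is non-singular with constant $\beta$, since we may take $x=H^{-1}z$ in (1). The multiplier is uniquely determined by

$$\langle\psi,z\rangle=-\langle1,H^{-1}z\rangle\qquad(z\in\mathfrak Z).\tag{18}$$

The same holds for other measures on $S$ and $T$, with objective $\langle1,x\rangle$.

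**PROOF OF THEOREM 2.** *The cases $\kappa\ne2^{1/r}$.* For $0<\rho<1$ and $0<\lambda<\rho^{1/r}$, let

$$Hx(t)=\lambda x(\rho t)-x(t)\qquad(0\le t\le1).$$

The map $x\mapsto x(\rho\,\cdot)$ has norm at most $\rho^{-1/s}$ in $L^s$, and $-H^{-1}z=\sum_{j\ge0}\lambda^jz(\rho^j\,\cdot)$. So the observation applies, and the Assumption holds, with

$$\beta=\frac1{1-\lambda\rho^{-1/r}},\qquad M_1=1+\frac\lambda\rho,\qquad M_\infty=1+\lambda.$$

By (18),

$$\psi=\sum_{j\ge0}(\lambda/\rho)^j\,1_{[0,\rho^j]}.$$

Let $\kappa>2^{1/r}$ and $p=p(\kappa)$. Choose $\rho$ attaining the infimum in (4), and put $\lambda=\rho^{1/p'}$. The condition number is then $k(p,\rho)=\kappa$. For $\rho^{j+1}<t\le\rho^j$,

$$\psi(t)\ge\rho^{-j/p}\ge(\rho/t)^{1/p}.$$

This is the reverse of (8).

Next let $1<\kappa<2^{1/r}$. Choose $0<\mu<\kappa^r-1$ and put $\lambda=\mu\rho$. As $\rho\to0$, the condition number tends to $(1+\mu)^{1/r}<\kappa$. For small $\rho$ we may therefore enlarge $\beta$ until the condition number equals $\kappa$. On the other hand,

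$$M_1\|\psi\|_\infty=\frac{1+\mu}{1-\mu}\longrightarrow\frac{\kappa^r}{2-\kappa^r}\qquad\text{as }\mu\uparrow\kappa^r-1.$$

So the constant in (6) is best possible.

*The case $\kappa=2^{1/r}$.* We first work on the compact interval $S=T=[1,\infty]$. Define continuous functions, vanishing at $\infty$, by

$$\varepsilon(u)=\frac1{2u},\qquad\theta(u)=\frac{\varepsilon(u)}{4r},\qquad\lambda(u)=\theta(u)\Big(\frac{\varepsilon(u+1)}2\Big)^{1/(r-1)}.$$

Then $\lambda\le\theta\le1/8$. Define weights $m$ and $n$ by

$$m=1\text{ on }[1,2),\qquad m(u+1)=\frac{u+1}u\,\lambda(u)\,m(u),\qquad n=(1-\varepsilon)m.\tag{19}$$

Since $m(u+1)\le m(u)/4$, both weights are integrable. Give $S$ the measure $n\,du$ and $T$ the measure $m\,du$, and put

$$Hx(u)=\lambda(u)x(u+1)-(1-\lambda(u))x(u).$$

Because $\lambda/(1-\lambda)\le1/7$, a Neumann series shows that $H$ is bijective on the continuous functions and that $-H^{-1}$ preserves non-negativity.

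Clearly we may take $M_\infty=1$. By (19),

$$\int|Hx|\,m\,du\le\int|x|\Big(1+\frac{u-1}u\Big)m\,du=2\int|x|\,n\,du,$$

so we may take $M_1=2$.

We claim that $\beta=1$ is admissible. Put $z=Hx$. Then $(1-\lambda)|x(u)|\le|z(u)|+\lambda|x(u+1)|$, where $\lambda$ and $\theta$ are evaluated at $u$. By convexity,

$$(1-\lambda)^r|x(u)|^r\le(1-\theta)^{1-r}|z(u)|^r+\theta^{1-r}\lambda^r|x(u+1)|^r.$$

Multiply by $(1-\theta)^{r-1}\le1$, and use

$$(1-\theta)^{r-1}(1-\lambda)^r\ge1-2r\theta=1-\varepsilon(u)/2.$$

We obtain

$$\Big(1-\frac{\varepsilon(u)}2\Big)|x(u)|^r\le|z(u)|^r+\frac{\varepsilon(u+1)}2\,\lambda(u)\,|x(u+1)|^r.$$

Integrate against $m\,du$ and use $\lambda(u)m(u)\le m(u+1)$. The result is

$$\int|x|^rn\,du\le\int|z|^rm\,du.$$

This proves the claim, and the condition number is $2^{1/r}$.

By (18) and (19), the multiplier satisfies, almost everywhere,

$$(1-\lambda(u))\psi(u)=1-\varepsilon(u)+\frac{u-1}u\,\psi(u-1),$$

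where the last term is absent for $u<2$. Thus $\psi\ge1/2\ge u/4$ on $[1,2)$. Since

$$\frac12+\frac{(u-1)^2}{4u}\ge\frac u4,$$

induction gives $\psi(u)\ge u/4$ for almost all $u$.

The function $\lambda(u)$ is bounded below by a positive multiple of $u^{-q}$. By (19), there is therefore $c_3>0$ such that, for every integer $j\ge2$, the interval $[j,j+1]\subset T$ has measure at least $\exp(-c_3j\log j)$. For small $\tau$ take

$$j=\Big\lfloor\frac{\log(1/\tau)}{2c_3\log\log(1/\tau)}\Big\rfloor.$$

That measure then exceeds $\tau$, so $\psi^\downarrow(\tau)\ge j/4$. This is the reverse of (7).

Finally, the normalised distribution functions of the two measures are homeomorphisms of $[1,\infty]$ onto $[0,1]$. They carry the measures to constant multiples of Lebesgue measure. Multiplying either measure by a constant leaves $\kappa$ unchanged. It alters the objective, the multiplier and the argument of $\psi^\downarrow$ only by constant factors. The example therefore takes the form (LP). ∎

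We next show that neither part of the Assumption can be omitted. Let $u\in L^q(0,1)$ be any non-negative function with $\|u\|_q<1$.

*Omitting the $L^1$ bound.* Consider (LP) with $Hx=\langle u,x\rangle1-x$. This operator is bounded in $L^\infty$ and $L^r$, and the observation applies with $\beta=(1-\|u\|_q)^{-1}$. The multiplier is

$$\psi=1+\frac u{1-\|u\|_1}.$$

*Omitting* (A2). Suppose also that $u$ vanishes on $(\frac12,1]$. Minimise $\int_0^1x\,dt$, with $g\equiv-1$ as before and

$$h(x)(t)=-x(t)-(t-\tfrac12)^+,\qquad X=Q=\Big\{x;\ \int_{1/2}^1x\,dt\ge\langle u,x\rangle\Big\}.$$

Feasible functions are non-negative on $[0,\frac12]$ and have non-negative integral over $[\frac12,1]$. Hence $\hat x=0$ is optimal. Here $H=-I$, so $M_1=M_\infty=1$, and $W=\{z;\ z\le0\text{ on }[0,\frac12]\}$.

Fix a continuous $e\ge0$ that vanishes on $[0,\frac12]$ and has integral $1$. Then $x=|z|+\langle u,|z|\rangle e$ verifies (1) with $\beta=1+\|u\|_q\|e\|_r$. With $\eta=1$, condition (3) says that $1-\psi$ is a non-negative multiple of $1_{[1/2,1]}-u$. By (2), $\psi=0$ on $(\frac12,1]$. Hence $\psi=1+u$ on $[0,\frac12]$.

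In both examples $\varphi=1$, and $\beta$ can be made arbitrarily close to $1$ by scaling $u$. Yet $\psi$ is no more integrable than $u$. So Nagahisa's conclusion is best possible in his generality, and Theorem 1 gives the best possible conclusion under the Assumption. His own example has $H=I$ and $X=\mathfrak X$, so one may take $\kappa=1$. Then (6) shows in advance that its multiplier is bounded.

We close with the consequence for linear operators. Here $\|L\|_s$ is the operator norm in $L^s$.

**COROLLARY.** *Let $L:L^1(T)\to L^1(S)$ be a real linear operator that is bounded in $L^1$ and $L^\infty$ and invertible in $L^q$. Let $q<p\le\infty$. If*

$$\|L^{-1}\|_q\,\|L\|_1^{1/q}\,\|L\|_\infty^{1/r}<K(p),$$

*then $L$ is invertible in $L^p$. For each such $p$ there is an operator on $[0,1]$, satisfying the same hypotheses with equality in place of the strict inequality, that is not invertible in $L^p$.*

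PROOF. Write $L=H^*$ and normalise as in Section 3. Take $S_+=S_-=\emptyset$, and let $\kappa$ be the left side of the inequality. For $\varphi\in L^p(S)$, the function $\psi=-L^{-1}\varphi$ satisfies (12) and (13). By Theorem 3, $\psi\in L^p$ and (5) holds. Since $L$ is injective on $L^q\supset L^p$, it is invertible in $L^p$.

For the second assertion, take the operator $H$ constructed for Theorem 2 with $\kappa=K(p)$. In $L^r$ it is bounded below and has dense range, so $L=H^*$ is invertible in $L^q$. We have $L\psi=-1$ with $\psi\notin L^p$, so $L$ is not invertible in $L^p$. The left side of the inequality is at most $K(p)$ by construction, and it cannot be smaller, by the first assertion. ∎

The constant in (5) is not claimed to be optimal. The determination of the exact exponent for constraint operators that are unbounded in $L^1$, such as singular integrals, is not addressed here.
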